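# The exact efficiency trade-off in estimating the crossover points of two probability distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large deviations are studied for estimators of the crossover points of two continuous densities that coincide at finitely many points and cross a known number of times. Errors are measured by Hellinger mass, and efficiency is the fraction of Bahadur's exponent attained for small errors. Call a law regular if, near each crossover, the densities are positive and their ratio is monotone. The decision tree estimator of Johno and Nakamoto has efficiency 1 at every regular law, but efficiency 0 at some law with positive $C^\infty$ densities. This defect cannot be removed without cost. Among estimators with efficiency at least $a\in[1/2,1]$ at every regular law, the best worst-case efficiency is exactly $1-a$ over laws whose densities are positive at the crossovers, and exactly $1-2^{1-1/a}$ over all laws. One explicit rank estimator attains both values.

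## 1. Introduction

The overlap of two densities is the area lying under both. Johno and Nakamoto [13] estimate it by locating the crossover points with a decision tree split, and their method has since been developed into a two-sample test [16]. They assume that the densities are continuous, coincide at finitely many points, and cross a known number of times. They prove that the estimated crossover points and overlap converge completely, that is, with error probabilities summable over the sample size $N$.

Here we ask how fast these probabilities can be made to decay, under the same assumptions. We measure the error of an estimated crossover by the Hellinger mass of the interval between it and the true one. Where the densities are positive, a consistent estimator errs by more than $t$ with probability at least $(1-t)^{N+o(N)}$. At regular laws, the tree estimator attains this bound for all small $t$.

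Our main result is the exact price of approaching the bound. Any estimator that attains a fraction $a\ge1/2$ of the small-error exponent at all regular laws attains at most $1-a$ at some law with positive $C^\infty$ densities. It attains at most $1-2^{1-1/a}$ at some law whose densities vanish at one crossover. Both bounds are achieved by an entropy-based correction of the tree estimator.

The benchmark is due to Bahadur [1]. In smooth parametric families, maximum likelihood attains it as the error size tends to zero [1, 8]. Kester and Kallenberg [14] showed that it is generally unattainable for a fixed error size in curved exponential families, and Hayashi [9] studied the small-error limit in nonregular location families. Compton and Valiant [3] examined when Hellinger two-point rates are attainable in location estimation. For split points, the known theory mainly concerns the scale $N^{-1/3}$ [2, 15]. The closest work is that of Merkl and Mohammadi [18], who give lower bounds on this scale for the intersection point of two densities. Hendel and Feder [10] derived error exponents for empirical risk minimization with deterministic labels. We know of no earlier determination of the optimal exponents for crossover points, or of the trade-off above.

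Section 2 fixes notation. Section 3 gives the basic inequalities, and Section 4 the estimators and main theorems. Examples are treated in Section 5, and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Preliminaries

We observe i.i.d. $(X_1,Y_1),\dots,(X_N,Y_N)$ with law $P$ on $\mathbb R\times\{1,2\}$. Write $p_j=\pi_jf_j$, where $\pi_j=P(Y=j)$ and $f_j$ is the density of $X$ given $Y=j$. The overlap is $\rho=\int\min\{p_1,p_2\}$. An integer $n\ge1$ is fixed throughout.

**Definition 2.1.** Let $\mathcal P_n$ be the set of laws for which $p_1,p_2$ are continuous, $\{p_1=p_2\}$ is finite, and $p_1-p_2$ changes sign at exactly $n$ points $c_1<\dots<c_n$, the *crossover points*. Put $c_0=-\infty$ and $c_{n+1}=\infty$. Let $\mathcal P_n^+$ consist of those laws with $p_1(c_k)>0$ for $1\le k\le n$. A law in $\mathcal P_n^+$ is *regular* if $p_1/p_2$ is monotone near each $c_k$. The set of regular laws is denoted by $\mathcal R_n$.

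The class $\mathcal P_n$ is the model of [13]. A law in $\mathcal P_n^+$ is regular if, near each crossover, the densities are real analytic, or are $C^1$ and cross with different slopes.

A *pair* $p=(p_1,p_2)$ consists of nonnegative integrable functions with $|p|=\int(p_1+p_2)>0$. Its law is $P=p/|p|$. Put
$$H_p(A)=\int_A(\sqrt{p_1}-\sqrt{p_2})^2,\qquad K(q\|p)=\sum_{j}\int\Big(q_j\log\frac{q_j}{p_j}-q_j+p_j\Big).$$
We call $H_p(A)$ the *Hellinger mass* of $A$, and write $H_p(x,y)$ when $A$ is the interval between $x$ and $y$. For laws, $K$ is the Kullback–Leibler divergence. Since $K(q\|p)=|q|K(Q\|P)+|q|\log(|q|/|p|)-|q|+|p|$, we have
$$K(Q\|P)\le K(q\|p)/|q|.\tag{1}$$

**Definition 2.2.** For $P\in\mathcal P_n$ and $\boldsymbol v\in\mathbb R^n$, put $L_P(\boldsymbol v)=\max_kH_P(c_k,v_k)$. An *estimator* is a sequence $T=(T_N)$ of measurable $\mathbb R^n$-valued functions of the first $N$ observations. Its *exponent* and *efficiency* at $P$ are
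$$E_P(T,t)=-\limsup_{N\to\infty}\frac1N\log P^N\big(L_P(T_N)>t\big),\qquad \operatorname{eff}_P(T)=\liminf_{t\downarrow0}\frac{E_P(T,t)}{t}.$$

Like the overlap, the loss $L_P$ is invariant under increasing changes of variable. Proposition 3.3 explains the normalization by $t$.

**Definition 2.3.** A number $t>0$ is *admissible* for $P$ if there are points $c_1^-<c_1<c_1^+<c_2^-<\dots<c_n<c_n^+$ with $H_P(c_k^-,c_k)=H_P(c_k,c_k^+)=t$. The $2n$ open intervals $(c_k^-,c_k)$ and $(c_k,c_k^+)$ are the *$t$-flanks*.

All small $t$ are admissible, and the flanks shrink to the crossovers as $t\downarrow0$. Moreover, $L_P(\boldsymbol v)\le t$ if and only if $c_k^-\le v_k\le c_k^+$ for every $k$.

**Definition 2.4.** A *rule* is a function $\sigma:\mathbb R\to\{1,2\}$ that is constant on each of $(-\infty,v_1],(v_1,v_2],\dots,(v_n,\infty)$ for some $v_1\le\dots\le v_n$. A *change* of $\sigma$ is a point where its value switches. The rule $\sigma_P$ has changes $c_1,\dots,c_n$ and selects the larger of $p_1,p_2$ wherever they differ.

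## 3. Analytical framework

**Lemma 3.1.** *Let $t$ be admissible. Suppose that a rule $\sigma$ agrees with $\sigma_P$ at some point of every $t$-flank. Then $\sigma$ has exactly $n$ changes. The $k$th lies in $(c_k^-,c_k^+)$ and has the same direction as the change of $\sigma_P$ at $c_k$.*

*Proof.* Each of these $n$ disjoint intervals contains a change in the stated direction, and $\sigma$ has at most $n$ changes. ∎

**Lemma 3.2.** *If $K(Q\|P)<x$, then $Q^N(A_N)\le e^{Nx}P^N(A_N)+o(1)$ for any events $A_N$.*

*Proof.* Split $A_N$ according to whether $\log(dQ^N/dP^N)\le Nx$. The opposite inequality has $Q^N$-probability $o(1)$ by the law of large numbers. ∎

The next proposition is Bahadur's argument applied to our model.

**Proposition 3.3.** *Let $T$ be consistent at every law in $\mathcal P_n$. Suppose that $P\in\mathcal P_n$, $c_k<v_0<c_{k+1}$, and $p_1p_2>0$ on $(c_k,v_0]$. Then*
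$$\liminf_{N\to\infty}\frac1N\log P^N(T_{N,k}>v_0)\ge\log\big(1-H_P(c_k,v_0)\big).$$
*The same holds to the left of $c_k$. In particular, if both densities are positive in a punctured neighborhood of a crossover, then $E_P(T,t)\le-\log(1-t)$ for small $t$, and $\operatorname{eff}_P(T)\le1$.*

*Proof.* We may assume that $p_2\ge p_1$ on $(c_k,c_{k+1})$. Take $v>v_0$ and $\tau>0$ such that $v+\tau<c_{k+1}$ and $p_1p_2>0$ on $(c_k,v+\tau]$. Put $\ell=\frac12\log(p_2/p_1)$ and
$$\phi(x)=\begin{cases}\ell(x)+\tau(x-c_k)(v-x)&\text{on }(c_k,v],\\ \ell(x)(v+\tau-x)/\tau&\text{on }(v,v+\tau],\\0&\text{elsewhere.}\end{cases}$$
Let $Q$ be the law of $q=(p_1e^{\phi},p_2e^{-\phi})$. On $(c_k,v]$, the components of $q$ are $\sqrt{p_1p_2}\,e^{\pm\tau(x-c_k)(v-x)}$. Hence $Q\in\mathcal P_n$, and its $k$th crossover is $v$. Also,
$$K(Q\|P)=-\log|q|+|q|^{-1}\int\phi\,(q_1-q_2).$$
As $\tau\downarrow0$, we have $|q|\to1-H_P(c_k,v)$. The integral tends to $0$ by dominated convergence, since $\ell\sqrt{p_1p_2}\le p_2$. Consistency gives $Q^N(T_{N,k}>v_0)\to1$. Apply Lemma 3.2, and let $\tau\downarrow0$ and then $v\downarrow v_0$. ∎

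For $x,y\ge0$ and $0<\mu<1$, define
$$D_\mu(x,y)=x+y-2\Big(\frac{x^\mu+y^\mu}2\Big)^{1/\mu},\qquad D_0(x,y)=(\sqrt x-\sqrt y)^2.$$
The following bounds are Janous's comparison of power means with generalized Heronian means [12]. We include a proof.

**Lemma 3.4.** *For $1/2\le a<1$,*
$$D_a\ge(1-2^{1-1/a})D_0,\qquad D_{1-a}\ge aD_0.$$
*Furthermore, $D_\mu(x,y)/D_0(x,y)\to1-\mu$ as $x/y\to1$.*

*Proof.* By homogeneity, symmetry and continuity, take $(x,y)=(e^z,e^{-z})$ with $z>0$. By Cauchy's mean value theorem, there is $\xi\in(0,z)$ such that
$$1-\frac{D_\mu}{D_0}=\frac{\cosh(\mu z)^{1/\mu}-1}{\cosh z-1}=G(\xi),\qquad G(z)=\frac{\cosh(\mu z)^{1/\mu}\tanh(\mu z)}{\sinh z}.$$
We have $G(0+)=\mu$ and $G(\infty)=2^{1-1/\mu}$. With $\nu=2\mu-1$, differentiation gives
$$\sinh(2\mu z)\sinh z\,(\log G)'(z)=\nu\sinh z-\sinh(\nu z),$$
which has the sign of $\nu$. Thus $G\le2^{1-1/\mu}$ for $\mu\ge1/2$, and $G\le\mu$ for $\mu\le1/2$. ∎

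For $x=(x_1,x_2)\in[0,\infty)^2$, put $\bar x=x_1+x_2$ and
$$J(x)=\sum_jx_j\log\frac{2x_j}{\bar x}\in[0,\bar x\log2],\qquad 
\psi_\mu(x)=\begin{cases}\frac{1-\mu}{\mu}J(x)&\text{if }x_1\ge x_2,\\-J(x)&\text{if }x_1<x_2.\end{cases}$$
Thus $J(x)/\bar x$ is the amount by which the entropy impurity of $x/\bar x$ falls short of its maximum. As usual, $0\log0=0$.

**Lemma 3.5.** *If $y_1\ge y_2\ge0$, $\bar y>0$ and $0<\mu<1$, then*
$$\sum_jx_j\log\frac{x_j}{y_j}+\psi_\mu(x)\ge\bar x\log\frac{\bar x}{\bar y-D_\mu(y)}.$$

*Proof.* By homogeneity, take $\bar x=1$. If $x_1\ge x_2$, the left side equals
$$\frac1\mu\sum_jx_j\log\frac{x_j}{y_j^\mu/2}-\log2\ \ge\ -\frac1\mu\log\frac{y_1^\mu+y_2^\mu}2-\log2,$$
by the log-sum inequality. This is the claim. If $x_1<x_2$, the left side equals $-\log(2y_1^{x_1}y_2^{x_2})$, and $2y_1^{x_1}y_2^{x_2}\le2\sqrt{y_1y_2}\le\bar y-D_\mu(y)$. ∎

## 4. Numerical framework

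Let $N\ge2$. The tree estimator $\widehat{\boldsymbol v}_N$ of [13] splits the line at $n$ midpoints of consecutive order statistics, chosen so that labeling each cell by its majority misclassifies as few observations as possible. We denote the resulting rule by $\widehat\sigma_N$. It minimizes the empirical error among all rules, and this minimum is the overlap estimator $\widehat\rho_N$ of [13].

**Definition 4.1.** Fix integers $2\le M=M_N\le N$ with $M\to\infty$ and $M/N\to0$. The order statistics of ranks $\lfloor iN/M\rfloor$, $1\le i<M$, are the *pivots*. They divide the line into $M$ right-closed *blocks*. Let $N_{B,j}$ count the non-pivot observations in block $B$ with label $j$, and put $J_B=J(N_{B,1},N_{B,2})$.

A *block rule* is a rule whose changes are pivots. Let $\boldsymbol v(\sigma)$ list its changes in increasing order, completed with copies of $\max_iX_i$ if there are fewer than $n$. For block rules $\sigma,\sigma'$, let $W(\sigma,\sigma')$ be the sum of $J_B$ over the blocks where they differ and $\sigma$ takes the majority label. Tied blocks have $J_B=0$.

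Given $a\in[1/2,1)$, we say that $\sigma$ *beats* $\sigma'$ if
$$(1-a)W(\sigma,\sigma')>aW(\sigma',\sigma).$$

**Lemma 4.2.** *Every block rule is either unbeaten or beaten by an unbeaten rule.*

*Proof.* Let $S(\sigma)$ be the sum of $J_B$ over the blocks where $\sigma$ takes the majority label. Let $d(\sigma,\sigma')$ be the sum of $J_B$ over the blocks where $\sigma\ne\sigma'$. Then $\sigma$ beats $\sigma'$ if and only if
$$S(\sigma)-S(\sigma')>(2a-1)\,d(\sigma,\sigma').$$
By the triangle inequality for $d$, this is a strict partial order on a finite set. ∎

**Definition 4.3.** Let $l_k$ and $r_k$ be the minimum and maximum of $v_k(\sigma)$ over all unbeaten rules. Define the estimator $\widetilde{\boldsymbol v}^{\,a}$ by
$$\widetilde v^{\,a}_{N,k}=\min\big\{\max\{\widehat v_{N,k},l_k\},r_k\big\}\qquad(k=1,\dots,n).$$

This is a rank estimator: the order statistics that it uses are selected by the sequence of labels alone. The partial order above is the one used in Ekeland's variational principle [7], and clipping one estimator by another recalls the limited translation rules of Efron and Morris [6].

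**Theorem 4.4.** *For each $P\in\mathcal R_n$, there are $t_1,b,C>0$ such that*
$$P^N\big(L_P(\widehat{\boldsymbol v}_N)>t\big)\le2n(1-t)^N+Ce^{-bN}\qquad(0<t\le t_1,\ N\ge2).$$
*Consequently, $E_P(\widehat{\boldsymbol v},t)=-\log(1-t)$ for all small $t$, and $\operatorname{eff}_P(\widehat{\boldsymbol v})=1$.*

**Theorem 4.5.** *Let $a\in[1/2,1]$. Let $T$ be any estimator with $\operatorname{eff}_P(T)\ge a$ at every regular law with positive $C^\infty$ densities.*

*(a) There is $P\in\mathcal P_n$, with densities positive except at $c_1$, such that $\operatorname{eff}_P(T)\le1-2^{1-1/a}$.*

*(b) There is $P\in\mathcal P_n^+$, with positive $C^\infty$ densities, such that $\operatorname{eff}_P(T)\le1-a$.*

**Theorem 4.6.** *Let $a\in[1/2,1)$.*

*(a) If $P\in\mathcal P_n$, then $E_P(\widetilde{\boldsymbol v}^{\,a},t)\ge-\log\big(1-(1-2^{1-1/a})t\big)$ for every admissible $t$.*

*(b) If $P\in\mathcal P_n^+$, then $\operatorname{eff}_P(\widetilde{\boldsymbol v}^{\,a})\ge1-a$.*

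*(c) If $P\in\mathcal R_n$, then $E_P(\widetilde{\boldsymbol v}^{\,a},t)\ge-\log(1-at)$ for all small $t$.*

These theorems are proved in Appendix A. Together they give the trade-off.

**Corollary 4.7.** *Let $a\in[1/2,1]$, and let $T$ range over the estimators with $\inf_{P\in\mathcal R_n}\operatorname{eff}_P(T)\ge a$. Then*
$$\max_T\inf_{P\in\mathcal P_n}\operatorname{eff}_P(T)=1-2^{1-1/a},\qquad\max_T\inf_{P\in\mathcal P_n^+}\operatorname{eff}_P(T)=1-a.$$
*Both maxima are attained by $\widetilde{\boldsymbol v}^{\,a}$ if $a<1$, and by $\widehat{\boldsymbol v}$ if $a=1$.*

Taking $a=1$ in Theorem 4.5(b) shows that the tree estimator has efficiency $0$ at some law with positive $C^\infty$ densities. The same is true of every estimator that matches it on $\mathcal R_n$. Taking $a=1/2$ shows that no estimator has efficiency greater than $1/2$ at all such smooth laws.

For comparison, standard arguments show that the overlap estimator needs no correction. Let $\operatorname{kl}(r\|\rho)$ denote the divergence between Bernoulli laws with means $r$ and $\rho$.

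**Proposition 4.8.** *Let $P\in\mathcal P_n$ and $0<\epsilon<\rho$. Then*
$$P^N(|\widehat\rho_N-\rho|>\epsilon)\le\exp\big(-N\min\nolimits_\pm\operatorname{kl}(\rho\pm\epsilon\|\rho)+o(N)\big).$$
*For any overlap estimator that is consistent on $\mathcal P_n$, the corresponding probability is at least $\exp(-N\operatorname{kl}(\rho-\epsilon\|\rho)+o(N))$. The ratio of the two exponents tends to $1$ as $\epsilon\downarrow0$.*

## 5. Examples

The values in this section are computed from the formulas above, without simulation.

Let $h(\epsilon)$ be the least Hellinger mass of the $2n$ intervals $(c_k-\epsilon,c_k)$ and $(c_k,c_k+\epsilon)$. For regular $P$ and small $\epsilon$, Theorem 4.4 and Proposition 3.3 give
$$\lim_{N\to\infty}\frac1N\log P^N\Big(\max_k|\widehat v_{N,k}-c_k|>\epsilon\Big)=\log(1-h(\epsilon)).$$
No estimator that is consistent on $\mathcal P_n$ does better.

Both cases simulated in [13] are regular. In the first, $p_1/p_2=2e^{-2x}$, so
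$$h(\epsilon)\sim p_1(c_1)\epsilon^3/3\approx0.036\,\epsilon^3.$$
In the second, $p_1/p_2=\cosh x/(0.8\sqrt e)$ near the crossovers, so
$$h(\epsilon)\sim p_1(c_2)\tanh^2(c_2)\,\epsilon^3/12\approx0.0042\,\epsilon^3.$$
Thus those experiments concern laws at which the tree estimator has the optimal exponent.

The table shows how much can be secured at other laws by giving up part of this optimality.

| Efficiency required on $\mathcal R_n$ | 1 | 0.9 | 3/4 | 2/3 | 1/2 |
|---|---|---|---|---|---|
| Best guarantee on $\mathcal P_n^+$ | 0 | 0.100 | 0.250 | 0.333 | 0.500 |
| Best guarantee on $\mathcal P_n$ | 0 | 0.074 | 0.206 | 0.293 | 0.500 |

## 6. Conclusion

In the model of [13], the tree estimator of the crossover points lies at one end of an exact trade-off between efficiency at regular laws and efficiency in the worst case. Its entropy-based corrections attain the rest of the curve. Two limitations should be noted.

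1. Theorem 4.5 concerns the loss $L_P$, which compares each of the $2n$ one-sided errors with its own Bahadur bound. It produces laws at which the exponent is poor along a sequence $t_i\downarrow0$. We have not determined the corresponding trade-off for the Euclidean error.
2. Theorem 4.6 is asymptotic for each fixed law. It does not indicate how to choose $M_N$ for a given sample size, and $n$ is still assumed known.

## Appendix A. Additional proofs

### A.1. Proof of Theorem 4.4

Choose an admissible $t_1$ such that, on the closed union of the two $t_1$-flanks at each crossover, the densities are positive and their ratio is monotone.

Suppose that $\widehat\sigma_N$ disagrees with $\sigma_P$ throughout some $t_1$-flank. Since $|p_1-p_2|\ge D_0(p_1,p_2)$, its true error exceeds that of $\sigma_P$ by at least $t_1$. Its empirical error is no larger than that of $\sigma_P$. Hence some rule has empirical and true errors differing by more than $x=t_1/3$. Rules induce at most $2(N+1)^n$ labelings of $N$ points. By the Vapnik–Chervonenkis inequality [5, Chapter 12], this event has probability at most
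$$16(N+1)^ne^{-Nx^2/32}\le Ce^{-bN}$$
for suitable $b,C>0$.

Outside this event, Lemma 3.1 applies to $\widehat\sigma_N$ with $t_1$. Its changes are then the coordinates $\widehat v_k$ of $\widehat{\boldsymbol v}_N$.

Let $c_k^+$ correspond to $t\le t_1$, and suppose that $\widehat v_k>c_k^+$. We may assume that $p_2>p_1$ just to the right of $c_k$. Put $s_i=1$ if $Y_i=1$, and $s_i=-1$ otherwise. Moving the $k$th change to any $x\in[c_k,\widehat v_k)$ cannot lower the empirical error, so
$$\sum_is_i\mathbf 1\{x<X_i\le\widehat v_k\}\ge0.$$
The function $\ell=\frac12\log(p_2/p_1)$ is continuous and nondecreasing on the right $t_1$-flank, and $\ell(c_k)=0$. Integrating against $d\ell(x)$ gives $Z_{\widehat v_k}\ge1$, where
$$Z_v=\exp\sum_is_i\ell(X_i)\mathbf 1\{c_k<X_i\le v\}.$$

For an interval $A$ in this flank,
$$\mathbb E\big[e^{s_i\ell(X_i)};X_i\in A\big]=\int_A2\sqrt{p_1p_2}=P(X\in A)-H_P(A).$$
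Condition on the observations falling in $(c_k,v]$. The others are independent, and each contributes to $Z_{v'}/Z_v$, for $v'>v$, a factor of conditional mean at most $1$. Hence $Z$ is a nonnegative right-continuous supermartingale on the flank, with $\mathbb EZ_{c_k^+}=(1-t)^N$. By the maximal inequality, $Z_v\ge1$ for some $v\ge c_k^+$ in the flank with probability at most $(1-t)^N$.

The left flanks are symmetric, and summing over all $2n$ flanks proves the inequality. Since $\widehat{\boldsymbol v}$ is consistent on $\mathcal P_n$ [13], Proposition 3.3 gives the exact exponent. ∎

### A.2. Proof of Theorem 4.5

The idea is to construct a pair $q$ close enough to a regular pair $p$ that, under $Q$, the estimator must stay near the crossover of $p$. We then move the crossover, so that this behavior becomes a relatively likely error. Repeating the step on nested intervals produces a single law.

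Let $\mathcal S$ be the set of pairs of positive $C^\infty$ functions that have a regular law, coincide only at their crossovers, and satisfy $p_1>p_2$ to the left of $c_1$. Write such a pair as $p=m(1-u,1+u)$. For odd $k$, say that $p$ has *order $k$* if $u=\kappa(x-c_1)^k$ near $c_1$ for some $\kappa>0$.

Taylor's formula gives, as $y,z\to0$,
$$\begin{aligned}(1-y)\log\frac{1-y}{1-z}+(1+y)\log\frac{1+y}{1+z}&=(1+o(1))(y-z)^2,\\ D_0(1-y,1+y)&=(1+o(1))y^2.\end{aligned}\tag{2}$$

**Lemma A.1.** *Let $p\in\mathcal S$ have first crossover $c$, let $U$ be an open interval containing $c$, and let $1/3<\alpha<1$. Assume one of the following:*

*(I) $\gamma>1-2^{1-1/\alpha}$;*

*(II) $\gamma>1-\alpha$, and $p$ has order $k$.*

*For all small $\epsilon>0$, with $s=c+\epsilon$, there are $p'\in\mathcal S$ with first crossover $c'\in U\cap(s,\infty)$ and a pair $q$ with $q_1+q_2=2m$ such that $p'=q=p$ outside $U$, $p_j'\le8m$, and*
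$$K(q\|p)<\alpha H_p(c,s),\qquad K(q\|p')<\gamma H_{p'}(s,c').\tag{3}$$
*In case (II), we also have $p_1'+p_2'=2m$, $p'$ has order $k+2$, and $\|p'-p\|_{C^{k-1}}=O(\epsilon)$.*

*Proof.* Choose $\beta\in(1/3,\alpha)$ so that the assumed inequality for $\gamma$ still holds with $\beta$ in place of $\alpha$.

(I) Put $h=H_p(c,s)$, and define $d>s$ by
$$w:=\int_s^dm=\frac{\beta(1-\beta)h}{2\log2}.$$
Then $d\to c$ as $\epsilon\downarrow0$. Let $q=p^0=p$ outside $(c,d)$, and put
$$\begin{array}{lll}q=m\big(1-(1-\beta)u,\ 1+(1-\beta)u\big),&p^0=(m,m)&\text{on }(c,s],\\ q=(2m,0),&p^0=(2^{1/\beta}m,0)&\text{on }(s,d).\end{array}$$
Since $u\to0$ uniformly on $(c,d)$, (2) gives
$$\begin{aligned}K(q\|p)&=\beta^2h+2w\log2+o(h)=\beta h+o(h),\\K(q\|p^0)&=(1-\beta)^2h+w\big[2(1-1/\beta)\log2-2+2^{1/\beta}\big]+o(h)\\&=(2^{1/\beta}-2)w+o(h).\end{aligned}$$
Also, $H_{p^0}(s,d)=2^{1/\beta}w$. Hence (3) holds for small $\epsilon$ with $p^0,d$ in place of $p',c'$.

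Fix such an $\epsilon$. It remains to smooth $p^0$. For small $\tau>0$, choose a smooth function $u^\tau$ equal to $u$ outside $(c-\tau,d+\tau)$. Inside this interval, require that $|u^\tau|\le1/2$, that $u^\tau$ have the sign of $x-d$, and that $(u^\tau)'(d)>0$. Also choose a smooth $\chi^\tau$ with compact support in $(s,d)$ and $0\le\chi^\tau<1$. We can arrange that, as $\tau\downarrow0$, $u^\tau\to0$ on $(c,d)$ and $\chi^\tau\to1$ on $(s,d)$. Put
$$p^\tau=(1-\chi^\tau)\,m(1-u^\tau,1+u^\tau)+\chi^\tau\,(2^{1/\beta}m,0).$$
Then $p^\tau\in\mathcal S$, its first crossover is $d$, $p_j^\tau\le8m$, and $p^\tau\to p^0$ almost everywhere. Within $(c-\tau,d+\tau)$, we have $p_j^\tau\ge m/2$ wherever $q_j>0$. By dominated convergence, $p'=p^\tau$ satisfies (3) for small $\tau$.

(II) Put $g_0(y)=y^k$ and $I_0=\int_0^1g_0^2$. We choose $d>1$ and a smooth function $g_1$ that has the sign of $y-d$, equals $(y-d)^{k+2}$ near $d$, and equals $g_0$ outside a compact set. Write
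$$I_1=\int_1^dg_1^2,\qquad I=\int_{\mathbb R}(g_1-g_0)^2.$$
We can make $(I_0/I,I_1/I)$ arbitrarily close to $(\beta,1-\beta)$. Indeed, consider the function equal to $0$ on $(0,1)$, to $-\Gamma$ on $(1,d)$, and to $g_0$ elsewhere, where $\Gamma>0$ and $\Gamma^2(d-1)=I_0(1-\beta)/\beta$. For this function, $I\to I_0/\beta$ as $d\downarrow1$. It can be approximated in $L^2$ by functions $g_1$ of the required kind. We may therefore fix $g_1$ with
$$\beta^2I<\alpha I_0,\qquad(1-\beta)^2I<\gamma I_1.$$

Define
$$u^*(x)=u(x)+\kappa\epsilon^k(g_1-g_0)\Big(\frac{x-c}\epsilon\Big),\qquad p'=m(1-u^*,1+u^*),\qquad q=(1-\beta)p+\beta p'.$$
For small $\epsilon$, the pair $p'$ belongs to $\mathcal S$, has order $k+2$, and has first crossover $c'=c+\epsilon d$. The $C^{k-1}$ bound follows by differentiation.

Divide each of $K(q\|p)$, $H_p(c,s)$, $K(q\|p')$ and $H_{p'}(s,c')$ by $m(c)\kappa^2\epsilon^{2k+1}$. By (2), the quotients tend to $\beta^2I$, $I_0$, $(1-\beta)^2I$ and $I_1$, respectively. This proves (3). ∎

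*Proof of Theorem 4.5.* We use case (I) for part (a) and case (II) for part (b). Let $\gamma$ be the asserted bound. Choose $\alpha_i\in(1/3,a)$ tending to $a$, and $\gamma_i\to\gamma$, so that $(\alpha_i,\gamma_i)$ satisfies the inequality of the relevant case.

Start with any $p^{(0)}\in\mathcal S$ of order $1$, and a bounded open interval $U_0$ containing its first crossover and no other. Put $C_0=8\sup_{U_0}\max_jp_j^{(0)}$. We construct pairs $p^{(i)}\in\mathcal S$ and intervals $U_i$ around their first crossovers. In case (I), we maintain the bound $p_j^{(i)}\le2^{-i-3}C_0$ on $U_i$. In case (II), $p^{(i)}$ has order $2i+1$.

*The inductive step.* Apply Lemma A.1 to $p=p^{(i)}$, $U_i$, $\alpha_i$ and $\gamma_i$, and put $t=H_p(c,s)/|p|$. Since $\operatorname{eff}_P(T)>\alpha_i$, we can take $\epsilon$ so small that $E_P(T,t)>\alpha_it$. In case (II), we also require $\|p'-p\|_{C^{2i}}\le2^{-i}$. Put $s_i=s$.

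Let $V_i$ be an open interval containing $c'$, with closure in $U_i\cap(s_i,\infty)$. Let $q^{(i)}$ equal $q$ outside $V_i$ and vanish on $V_i$. Since $|q|=|p|$ and the inequalities (3) are strict, we can choose $V_i$ so short that
$$\frac{K(q^{(i)}\|p)}{|q^{(i)}|}<\alpha_it,\qquad K(q\|p')+2C_0\operatorname{length}(V_i)<\gamma_iH_{p'}(s_i,\inf V_i).\tag{4}$$
Let $Q_i$ be the law of $q^{(i)}$. By (1), $K(Q_i\|P)<E_P(T,t)$. Lemma 3.2 then shows that $Q_i^N(L_P(T_N)>t)\to0$. In particular,
$$Q_i^N(T_{N,1}\le s_i)\to1\qquad(N\to\infty).\tag{5}$$

In case (II), put $p^{(i+1)}=p'$. In case (I), obtain $p^{(i+1)}$ by multiplying both components of $p'$ by one smooth factor with values in $(0,1]$. Take the factor equal to $1$ outside $V_i$, and so small at $c'$ that $p_j^{(i+1)}(c')<2^{-i-4}C_0$. This leaves the ratio of the components unchanged, so $p^{(i+1)}\in\mathcal S$. Finally, choose an open interval $U_{i+1}\subset V_i$ around $c'$, of length at most $2^{-i}$. In case (I), take it so short that the last bound holds throughout it.

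*The limiting law.* The intervals $U_i$ shrink to a point $c^\infty$. Away from this point, the sequence $p^{(i)}$ is locally eventually constant. Call its limit $p^\infty$.

In case (I), $p_j^\infty\le2^{-i}C_0$ on $U_i\setminus\{c^\infty\}$, so $p^\infty$ extends continuously by $0$. In case (II), the sequence converges in every $C^k$ norm and $p_1^{(i)}+p_2^{(i)}$ does not depend on $i$.

In both cases, $p_1^\infty-p_2^\infty$ is positive to the left of $c^\infty$ and negative on $U_0\cap(c^\infty,\infty)$. Thus the law $P^\infty$ belongs to $\mathcal P_n$ and has first crossover $c^\infty$. In case (II), its densities are smooth and positive: at $c^\infty$ they are equal and have a positive sum.

*Its efficiency.* The pair $p^\infty$ agrees outside $V_i$ with the pair $p'$ of step $i$, and its components are at most $C_0$ on $V_i$. Put $t_i=H_{P^\infty}(s_i,\inf V_i)$. Since $q^{(i)}$ vanishes on $V_i$, (4) gives
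$$K(q^{(i)}\|p^\infty)<\gamma_it_i|p^\infty|.$$
Since $c^\infty\in V_i$, the event in (5) implies $L_{P^\infty}(T_N)>t_i$. Lemma 3.2 and (1) therefore yield
$$E_{P^\infty}(T,t_i)\le K(Q_i\|P^\infty)\le\gamma_it_i\,|p^\infty|/|q^{(i)}|.$$
The pairs $q^{(i)}$ and $p^\infty$ agree outside $U_i$, and their components are at most $C_0$ on it. Hence $|q^{(i)}|\to|p^\infty|$ and $t_i\to0$. We conclude that $\operatorname{eff}_{P^\infty}(T)\le\gamma$. ∎

### A.3. Proof of Theorem 4.6

Fix $P\in\mathcal P_n$, and write $H^\mu(A)=\int_AD_\mu(p_1,p_2)$. For an interval $B$, put $p_B=(\int_Bp_1,\int_Bp_2)$.

**Lemma A.2.** *Let $\omega(\delta)$ be the supremum of $\sum_B|H^\mu(B)-D_\mu(p_B)|$ over finite families of disjoint intervals with $0<\bar p_B\le\delta$. Then $\omega(\delta)\to0$ as $\delta\downarrow0$.*

*Proof.* Put $\eta=p_1/(p_1+p_2)$ and $\eta_B=p_{B,1}/\bar p_B$. Let $F$ be the distribution function of $X$, which is continuous and strictly increasing. Given $\tau>0$, choose a continuous $g$ on $[0,1]$ with $\mathbb E|\eta(X)-g(F(X))|<\tau$. Then
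$$\sum_B\int_B|\eta-\eta_B|\,dF\le2\tau+\sup_{|x-y|\le\delta}|g(x)-g(y)|.$$
Thus the left side tends to $0$ with $\delta$, uniformly over the families. The claim follows because $D_\mu$ is homogeneous of degree one and $x\mapsto D_\mu(x,1-x)$ is uniformly continuous on $[0,1]$. ∎

Let $\sigma^*$ take on each block the value of $\sigma_P$ at an interior point of that block. It has at most $n$ changes, so it is a block rule.

**Lemma A.3.** *Let $\mu,z\in(0,1)$. The probability that some block rule $\sigma$ satisfies*
$$H^\mu(\{\sigma\ne\sigma_P\})\ge z\quad\text{and}\quad(1-\mu)W(\sigma^*,\sigma)\le\mu W(\sigma,\sigma^*)\tag{6}$$
*is at most $(1-z)^Ne^{o(N)}$.*

*Proof.* Put $N'=N-M+1$, $q_{B,j}=N_{B,j}/N'$, and
$$\Lambda=\sum_{B,j}q_{B,j}\log\frac{q_{B,j}}{p_{B,j}}.$$
We first bound the tail of $\Lambda$, combining the method of types [4, 11] with the union bound used in sample compression [17].

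Fix a set of $M-1$ indices and condition on the corresponding observations. They determine a partition of the line, and the other $N'$ observations are i.i.d. There are $\binom{N'+2M-1}{2M-1}$ possible tables of counts. A table with divergence at least $x$ has probability at most $e^{-N'x}$. Summing over the index sets gives, for fixed $x$,
$$P^N(\Lambda\ge x)\le\binom N{M-1}\binom{N+M}{2M-1}e^{-N'x}=e^{-Nx+o(N)},\tag{7}$$
since $M=o(N)$.

Now suppose that (6) holds, and fix $\delta\in(0,1)$. Call a block *exceptional* if it contains a crossover or has $\bar p_B>\delta$, and *ordinary* otherwise. The total $q$-mass $\zeta$ of the exceptional blocks satisfies
$$\zeta\le(n+1/\delta)(N/M+1)/N',$$
a nonrandom bound that tends to $0$. Define
$$w_B=\begin{cases}\delta\bar p_B&\text{if }B\text{ is exceptional},\\ \bar p_B-D_\mu(p_B)&\text{if }B\text{ is ordinary and }\sigma\ne\sigma^*\text{ on }B,\\ \bar p_B&\text{otherwise.}\end{cases}$$

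On each block where $\sigma\ne\sigma^*$, let $\psi_B=\psi_\mu(q_B)$, with the label $\sigma^*(B)$ listed first. The second condition in (6) says that the sum of these $\psi_B$ is at most $0$. Since $\psi_B\ge-\bar q_B\log2$, their sum over the ordinary blocks is at most $\zeta\log2$.

On an ordinary block, $\sigma^*=\sigma_P$, so the component of $p_B$ labeled $\sigma^*(B)$ is the larger one. Apply Lemma 3.5 on the ordinary blocks where $\sigma\ne\sigma^*$, and the log-sum inequality on all other blocks. This gives
$$\Lambda\ge\sum_B\bar q_B\log\frac{\bar q_B}{w_B}-\zeta\log\frac2\delta\ge-\log\sum_Bw_B-\zeta\log\frac2\delta.$$
Use $H^\mu(B)\le\bar p_B$ on the exceptional blocks and Lemma A.2 on the ordinary ones. We obtain
$$\sum_Bw_B\le1-H^\mu(\{\sigma\ne\sigma_P\})+\delta+\omega(\delta)\le1-z+\delta+\omega(\delta).$$
Thus (6) forces $\Lambda\ge-\log(1-z+\delta+\omega(\delta))-o(1)$, where the $o(1)$ term is nonrandom. Apply (7), and then let $\delta\downarrow0$. ∎

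*Proof of Theorem 4.6.* Let $t$ be admissible, and let $z_\mu(t)$ be the least $H^\mu$-mass of a $t$-flank. By Lemma 3.1, a block rule with $L_P(\boldsymbol v(\sigma))>t$ disagrees with $\sigma_P$ throughout some flank. It therefore satisfies the first condition in (6) with $z=z_\mu(t)$.

An unbeaten rule is not beaten by $\sigma^*$, so it satisfies the second condition in (6) with $\mu=a$. By Lemma A.3, outside an event of probability at most $(1-z_a(t))^Ne^{o(N)}$, every unbeaten rule has loss at most $t$. In that case $[l_k,r_k]\subset[c_k^-,c_k^+]$ for all $k$, and so $L_P(\widetilde{\boldsymbol v}^{\,a}_N)\le t$.

Lemma 3.4 gives $z_a(t)\ge(1-2^{1-1/a})t$, which proves (a). If $P\in\mathcal P_n^+$, then $p_1/p_2\to1$ uniformly on the flanks as $t\downarrow0$. Hence $z_a(t)/t\to1-a$, which proves (b).

For (c), Lemma 4.2 provides an unbeaten rule $\sigma$ that equals or beats $\sigma^*$. It satisfies the second condition in (6) with $\mu=1-a$. Since $z_{1-a}(t)\ge at$ by Lemma 3.4, we have $L_P(\boldsymbol v(\sigma))\le t$ outside an event of probability at most $(1-at)^Ne^{o(N)}$.

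The clipped value $\widetilde v^{\,a}_{N,k}$ lies between $\widehat v_{N,k}$ and $v_k(\sigma)$, because $v_k(\sigma)\in[l_k,r_k]$. Therefore, by Theorem 4.4, for $t\le t_1$,
$$P^N\big(L_P(\widetilde{\boldsymbol v}^{\,a}_N)>t\big)\le(1-at)^Ne^{o(N)}+2n(1-t)^N+Ce^{-bN}.$$
The first term determines the exponential order of this bound when $t$ is small. ∎

### A.4. Proof of Proposition 4.8

The estimator $\widehat\rho_N$ is at most the empirical error of $\sigma_P$, which is the mean of $N$ Bernoulli variables with mean $\rho$. Chernoff's bound handles the upper tail.

For the lower tail, the minimum defining $\widehat\rho_N$ is attained by a rule whose changes are sample points. There are at most $2(N+1)^n$ choices of their indices and of the first label. Given the chosen points, each remaining observation is misclassified independently with probability at least $\rho$. Chernoff's bound and a union bound apply.

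For the converse, fix $\beta\in(0,1)$. At each $x$, multiply the density not selected by $\sigma_P$ by $\lambda(x)$, where $\lambda:\mathbb R\to[\beta,1]$ is continuous and equals $1$ at the crossovers. The resulting law $Q$ belongs to $\mathcal P_n$. As $\lambda\to\beta$ almost everywhere, its overlap tends to
$$r=\frac{\beta\rho}{1-\rho+\beta\rho},$$
and $K(Q\|P)\to\operatorname{kl}(r\|\rho)$. For $r<\rho-\epsilon$, apply consistency at $Q$ and Lemma 3.2, and then let $r\uparrow\rho-\epsilon$.

Finally, both exponents are asymptotic to $\epsilon^2/(2\rho(1-\rho))$. ∎

## Appendix B. Measurability of the estimators

The $X_i$ are almost surely distinct. Break ties in the definition of $\widehat{\boldsymbol v}_N$ by the lexicographic order of ranks. For each of the finitely many orderings and label sequences, every coordinate of $\widehat{\boldsymbol v}_N$ or $\widetilde{\boldsymbol v}^{\,a}_N$ is then a fixed order statistic or a midpoint of two. Both estimators are therefore measurable. The bounds above hold for any other measurable way of breaking ties as well.
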